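\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cX}{{\mathcal X}}\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\Var}{\operatorname{Var}}\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{Deterministic polar codes for hierarchical coding of individual sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct lossy source codes of polar type that use no randomness and work for every source sequence over a finite alphabet. For any fixed $\alpha>1/2$ and any fixed number of layers, each layer is within $O(n^\alpha)$ of the length and the total distortion prescribed by the test channel. Encoding and decoding take $O(n\log^3n)$ arithmetic operations. The polarizing transform is adapted to the input and described in a short header. We obtain explicit nonlinear covering codes and zero-error write-once memory codes, with efficient deterministic encoders, that come within $\epsilon$ of the optimal rate at length $\epsilon^{-2-o(1)}$. For the Wyner--Ziv problem at positive rates, and for its two-stage version with degraded side information, we attain the same redundancy in polynomial time.
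\end{abstract}

\maketitle

\section{Introduction: Explicit hierarchical source codes}
A hierarchical source code describes a sequence in layers, each of which improves the reproduction. The rates attainable in this way were found by Koshelev \cite{Koshelev}, Equitz and Cover \cite{EC}, and Rimoldi \cite{Rimoldi}. Steinberg and Merhav \cite{SM} treated decoders with degraded side information, extending the work of Wyner and Ziv \cite{WZ}. Without side information, achievability holds in a strong combinatorial form. By the type covering lemma \cite{CK,KN}, there are hierarchies of nets of nearly optimal size that cover \emph{every} sequence of a given type. The proof is by random selection and provides neither the nets nor a fast way to search them.

Polar codes \cite{Arikan} provide fast algorithms for the average case. Korada and Urbanke \cite{KU} proved that they attain the symmetric rate-distortion bound, and Honda and Yamamoto \cite{HY} removed the symmetry assumption. Ye and Barg \cite{YB}, whose paper is our starting point, extended the construction to successive refinement with and without side information. The gap to the rate-distortion bound decreases polynomially with the length $n$ \cite{GB}. With large kernels \cite{GRY,WD} the redundancy can be reduced to $O(n^\alpha)$ bits for any $\alpha>1/2$ \cite{Wang}.

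In the analysis of these source codes the encoder makes random decisions, and the distortion is averaged over the source. For a general source, good frozen bits are only shown to exist. Chou and Bloch \cite{CB} make the decisions on the low-entropy bits deterministic. The remaining randomness can be fixed by an averaging argument, see for instance \cite{HAP}, which again gives existence. If the encoder may toss coins, one can pass to the worst case by transmitting a random dither that is shared by many blocks, at the price of a worse exponent.

Much less is known about explicit codes with a deterministic encoder that must succeed on every input. The available constructions rest on exhaustive search in short blocks, and their length is exponential in $1/\epsilon$, where $\epsilon$ is the gap to the optimal rate. For binary covering codes Potukuchi and Zhang \cite{PZ} reach length $\exp(O(\epsilon^{-1}\log\epsilon^{-1}))$. Shpilka \cite{Shpilka} obtains a bound of the same form for the dual problem of coding for write-once memories. The polar codes for that problem \cite{BS} are randomized.

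In this paper we prove a constructive type covering lemma (Theorem~\ref{thm:cover}). Its algorithms are deterministic, need no precomputation, and run in nearly linear time. The redundancy is $O(n^\alpha)$ on every input, for any fixed $\alpha>1/2$ and fixed finite alphabets. This matches the exponent that \cite{Wang} attains on average with a randomized encoder. To our knowledge, no deterministic construction with efficient worst-case encoding was known to have even a polynomially small gap. For the Wyner--Ziv problem we obtain the same exponent (Theorem~\ref{thm:wz}), and there it cannot be lowered below $1/2$.

The idea is as follows. The usual analysis shows that the encoder nearly simulates the product distribution, and this takes many random bits. We let the encoder choose each polarization step after seeing the current probabilities. The redundancy still to be incurred is then bounded by a concave function of the current average entropy. A tangent to this function is additive over the coordinates, so it can be treated as one more distortion measure. It follows that pairwise independent frozen bits suffice, and a good choice of them is found by a Hadamard transform.

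Several tools are borrowed. The use of a separate large kernel at each node, of Ar{\i}kan's kernel at extreme entropies, and of a concave potential follows Guruswami, Riazanov and Ye \cite{GRY}; see also \cite{WD,BGNRS}. The method of conditional expectations and the search in pairwise independent sample spaces are standard \cite{Raghavan,Luby}.

Sect.~\ref{sect:prelim} contains the polarization estimate and Sect.~\ref{sect:enc} the encoder. Sections \ref{sect:SR} and \ref{sect:WZ} treat successive refinement without and with side information.

\section{Preliminaries on polarization}\label{sect:prelim}
Logarithms are to base 2, and $h$ is the binary entropy function. We fix $\alpha\in(1/2,1)$ and put
$$
\gamma=\min\{1/8,\ \alpha-1/2\},\qquad \psi(\eta)=\min\{\eta,1-\eta\}^\gamma,\quad 0\le\eta\le1 .
$$
The function $\psi$ is concave. Implied constants may depend on $\alpha$, the alphabet sizes, the number of layers and the (finite) distortion measure, but not on the input or the test channel. The symbol $\tilde O$ also hides powers of $\log n$. Since $\alpha$ is arbitrary, it is enough to prove our theorems with $\tilde O(n^\alpha)$ in place of $O(n^\alpha)$. Running time is counted in operations on real numbers, including $\log$ and $\exp$. Bit complexity is discussed in Remark 1.

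For $p\in[0,1]^M$ let $P_p$ be the law of independent bits $C_1,\dots,C_M$ with $\Pr(C_j=1)=p_j$. Write
$$
\eta(p)=\frac1M\sum_{j}h(p_j),\qquad \iota_p(c)=-\log P_p(c).
$$
We use the standard inequalities
\begin{equation}\label{eq:h}
h(x)\le2\sqrt{x(1-x)},\qquad \frac{(1-2x)^2}{2\ln2}\le1-h(x)\le(1-2x)^2 .
\end{equation}

Let $L\le M$ be powers of 2 and $M'=M/L$. A \emph{split of order $L$} is a linear bijection of $\{0,1\}^M$ of the following form. Cut the word into $L$ consecutive segments and use them as the rows of an $L\times M'$ array. Shift each row cyclically by its own amount. Then multiply every column by one invertible binary $L\times L$ matrix $G$.

To describe the effect of $G$, let $\pi=(\pi_1,\dots,\pi_L)$ be a random vector with finitely many values in $[0,1]^L$. Given $\pi$, let $C\sim P_\pi$ and $U=GC$. Put
\begin{equation}\label{eq:etai}
\eta=\frac1L\sum_i E\,h(\pi_i),\qquad \eta_i=H(U_i|U^{i-1},\pi),\qquad\text{so that}\quad\sum_i\eta_i=L\eta .
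\end{equation}

\begin{lemma}\label{lem:split}
There exist $\delta\in(0,1/2)$ and a power of two $\ell\ge4$, depending only on $\alpha$, with the following properties. Let $L(\eta)=2$ if $\min\{\eta,1-\eta\}\le\delta$, and $L(\eta)=\ell$ otherwise.

{\rm(i)} If $L=L(\eta)$ and $\pi_1,\dots,\pi_L$ are independent, then some $G$ satisfies
\begin{equation}\label{eq:contract}
\sum_{i=1}^L\psi(\eta_i)\le0.9\,L^\alpha\psi(\eta).
\end{equation}

{\rm(ii)} Let $M\ge\ell$ be a power of two and $p\in[0,1]^M$. In $O(M\log M)$ operations one can find a split of order $L(\eta(p))$ such that \eqref{eq:contract} holds when $\pi$ is a uniformly chosen column of the shifted array of $p$.
\end{lemma}
\begin{proof}
We prove (i) in three cases. In each case independence is used for one numbered inequality only. Define $\kappa$ by $\kappa^\gamma=0.1$.

\emph{Case $\eta\le\delta$.} Take $U=(C_1\oplus C_2,C_2)$. By independence,
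\begin{equation}\label{eq:low}
E[h(\pi_1)h(\pi_2)]\le\eta^2 .
\end{equation}
Fix $\pi$ and let $a_i=\min\{\pi_i,1-\pi_i\}$. The entropy $H(C_2|U_1)=H(C_1|U_1)$ is at most $\min\{h(a_1),h(a_2)\}$. By \eqref{eq:h} it is also at most $4\sqrt{a_1a_2}\le2(a_1+a_2)$. Let $0<\tau<1/2$. We use the second bound when both $a_i\le\tau$ and the first otherwise, and obtain
$$
H(C_2|U_1)\le\frac{2(h(a_1)+h(a_2))}{\log(1/\tau)}+\frac{h(a_1)h(a_2)}{h(\tau)} .
$$
Thus $\eta_2\le4\eta/\log(1/\tau)+\eta^2/h(\tau)$. Choosing first $\tau$ and then $\delta\le\kappa/2$ small enough, we get $\eta_2\le\kappa\eta$. Also $\eta_1\le2\eta$. Now \eqref{eq:contract} follows from $2^\gamma+0.1<0.9\sqrt2$.

\emph{Case $\eta\ge1-\delta$.} Take the same kernel. By independence,
\begin{equation}\label{eq:high}
E[(1-h(\pi_1))(1-h(\pi_2))]\le(1-\eta)^2 .
\end{equation}
The bias of $U_1$ is the product of the biases of $C_1$ and $C_2$. Hence \eqref{eq:h} gives $1-\eta_1\le2(1-\eta)^2\le\kappa(1-\eta)$. Also $1-\eta_2\le2(1-\eta)$, and we conclude as before.

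\emph{Case $\delta<\eta<1-\delta$.} Put $\lambda=\ell^{-1/2}\le1/2$ and $\iota=\iota_\pi(C)$. From $e^y\le1+y+y^2e^{|y|}/2$ and $\sqrt x\ln^2x<3$ on $(0,1]$ we see that the surprisal $\iota'$ of a bit with parameter $x$ satisfies
$E\,2^{\pm\lambda\iota'}\le1\pm\lambda h(x)\ln2+3\lambda^2$. Averaging over each $\pi_i$ and multiplying, we obtain by independence
\begin{equation}\label{eq:mid}
E\big[2^{\lambda(\iota-\ell\eta)}+2^{-\lambda(\iota-\ell\eta)}\big]\le2e^3 .
\end{equation}
Let $G$ be a uniformly random invertible matrix. The images of two distinct vectors agree in the first $k$ positions with probability at most $2^{-k}$. Let $Q_k$ be the probability, given $\pi$ and $G$, of the observed value of $U^k$. For fixed $\pi$ and $C$ we therefore have $E_GQ_k\le2^{-\iota}+2^{-k}$. By Jensen's inequality,
\begin{align*}
E_G\sum_{i\le k}(1-\eta_i)&=E\log(2^kQ_k)\le E\log(1+2^{k-\iota}),\\
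E_G\sum_{i>k}\eta_i&=E\log(2^\iota Q_k)\le E\log(1+2^{\iota-k}).
\end{align*}
Let $w=\sqrt\ell\log^2\ell$, $k_-=\lfloor\ell\eta-w\rfloor$ and $k_+=\lceil\ell\eta+w\rceil$. For large $\ell$ both $k_\pm$ lie in $[0,\ell]$. By \eqref{eq:mid} and the inequality $\log(1+y)\le y^\lambda/(\lambda\ln2)$, some $G$ satisfies
$$
\sum_{i\le k_-}(1-\eta_i)+\sum_{i>k_+}\eta_i\le\beta:=60\sqrt\ell\;2^{-\log^2\ell}.
$$
Then $\sum_i\psi(\eta_i)\le2w+2+\ell\beta^\gamma$. For large $\ell$ this is at most $0.9\,\ell^\alpha\delta^\gamma$, which proves (i).

For (ii), note that the shifts do not affect $\eta$. If they are independent and uniform, then the entries of a column are independent. So the relevant inequality among \eqref{eq:low}--\eqref{eq:mid} holds on average over the shifts. Fix the shifts one row at a time, without increasing the conditional expectation of its left side. That side is an average over the columns of one or two products of functions of the entries. Hence the values for all shifts of the next row are given by at most two cyclic correlations, which we compute by the fast Fourier transform. The argument above now applies to the chosen shifts. We find $G$ by exhaustive search in $O(M)$ operations.
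\end{proof}

\section{Deterministic successive cancellation encoding}\label{sect:enc}
Call a function on $\{0,1\}^M$ \emph{additive} if it has the form $\sum_jg_j(c_j)$. We define a recursive procedure whose input consists of $p\in[0,1]^M$, where $M$ is a power of two, a real additive function $g$, and an additive function $f$ with values in a Euclidean space of fixed dimension. It returns a word $c$ with $P_p(c)>0$. Its aim is to make $J(c)=g(c)+\|f(c)\|^2$ not much larger than
$$
\Psi_p(g,f)=Eg+\|Ef\|^2+2\Var f ,
$$
where the moments are taken under $P_p$ and $\Var f=E\|f-Ef\|^2$.

The calls form a tree, whose leaves are either \emph{open} or \emph{frozen}. The frozen leaves take consecutive bits from an arbitrary given string $m$. The procedure also writes a \emph{header}. Every call contributes two bits to it, which tell whether the call is an open leaf, a frozen leaf, or a split of order $2$ or $\ell$.

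We use the following elementary step. Given a product law and a function of the same form as $J$, one can find a word in the support at which the function does not exceed its mean. It suffices to fix the bits in turn without increasing the conditional expectation. This takes $O(M)$ operations, and we call it \emph{rounding}.

Let $B=\ell^2+\ell+2$, and choose $K$ so that $0.1KM^{1/8}\ge\ell B\log(2M)$ for all $M\ge1$. Define
$$
V_M(\eta)=KM^\alpha\min\big\{\psi(\eta),\ M^3\eta,\ M^3(1-\eta)\big\}.
$$
This function is concave and Lipschitz. If $M^{-3}<\eta<1-M^{-3}$, then
\begin{equation}\label{eq:V}
V_M(\eta)=KM^\alpha\psi(\eta)\ge KM^{1/8}.
\end{equation}
The procedure computes $\eta=\eta(p)$ and follows the first rule that applies.

\vspace*{.05in}\emph{Rule 1: $M<\ell$ or $\eta\le M^{-3}$.} The call is an open leaf. Find $c$ by rounding $\iota_p+J$ under $P_p$.

\vspace*{.05in}\emph{Rule 2: $\eta\ge1-M^{-3}$.} Put $b_j=1-2p_j$ and $\theta=2/M$. By \eqref{eq:h},
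\begin{equation}\label{eq:b}
\sum_jb_j^2\le2M^{-2},\quad\text{and in particular}\quad|b_j|\le\theta\le1/2 .
\end{equation}
Form two candidates. The frozen candidate minimizes $J$ over the $2M$ words $m'\oplus a$, where $m'$ consists of the next $M$ unused bits of $m$ and $a$ runs over the first-order Reed--Muller code of length $M$. It is found by fast Hadamard transforms, and it requires $\log(2M)$ more header bits to specify $a$. The open candidate is obtained by rounding $J$ under $P_{p'}$, where $1-2p'_j=b_j/\theta$. Return the frozen candidate if its value of $J+\log(2M)$ is at most the value of $J+M$ for the open one. Otherwise return the open one and use no bits of $m$.

\vspace*{.05in}\emph{Rule 3: all other cases.} Find the split of Lemma~\ref{lem:split}(ii), and append its shifts and its matrix to the header. Denote the rows of the transformed array by $u^{(1)},\dots,u^{(L)}$. Under $P_p$ the columns are independent. Hence, given the rows before it, row $i$ has a product law $P_{p^{(i)}}$, and each entry of $p^{(i)}$ depends only on its own column. In the notation \eqref{eq:etai} we have $E\,\eta(p^{(i)})=\eta_i$. Let $\Gamma_i\ge V_{M'}$ be a tangent line to $V_{M'}$ at $\eta_i$, and put
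$$
g^*=g+\sum_{i=1}^L\Gamma_i\big(\eta(p^{(i)})\big).
$$
Both $g^*$ and $f$ are sums of functions of single columns. Therefore, once the rows before row $i$ are fixed, the functions
\begin{align*}
g^{(i)}&=E[g^*|u^{(1)},\dots,u^{(i)}]+2\Var(f|u^{(1)},\dots,u^{(i)}),\\
f^{(i)}&=E[f|u^{(1)},\dots,u^{(i)}]
\end{align*}
are additive in $u^{(i)}$ and can be computed in $O(M)$ operations. For $i=1,\dots,L$ in turn, obtain $u^{(i)}$ by calling the procedure on $(p^{(i)},g^{(i)},f^{(i)})$. Invert the split to get $c$. This completes the description.

\vspace*{.05in}
If a leaf of length $M$ has input $p$ and output $c$, define its \emph{loss} as $\iota_p(c)$ when it is open and as $\max\{\iota_p(c)-M,0\}$ when it is frozen. The \emph{cost} of a call is the number of header bits written in its subtree plus the losses of the leaves of that subtree.

\begin{lemma}\label{lem:rec}
For every input and every string $m$, the procedure takes $O(M\log^2(2M))$ operations, and
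\begin{equation}\label{eq:rec}
\cost+J(c)\le\Psi_p(g,f)+V_M(\eta(p))+B\log(2M).
\end{equation}
\end{lemma}
\begin{proof}
The recursion has depth at most $\log M$, and the lengths of the calls at each depth add up to at most $M$. This gives the running time. We prove \eqref{eq:rec} by induction on $M$.

Under Rule 1 we have $\cost+J(c)\le2+M\eta+EJ\le2+\ell+\Psi_p(g,f)$.

Under Rule 2, \eqref{eq:b} shows that $\iota_p(c)\le M+2\sum_j|b_j|\le M+2$ for every word $c$. So the frozen candidate costs at most $4+\log(2M)$ and the open one at most $4+M$. Let $\mu$ be the mixture of the uniform law on the words $m'\oplus a$, with weight $1-\theta$, and of $P_{p'}$, with weight $\theta$. By the choice made in Rule 2,
$$
\cost+J(c)\le4+\log(2M)+\theta M+E_\mu J=6+\log(2M)+E_\mu J .
$$
The coordinates of a random Reed--Muller word are uniform and pairwise independent. Hence the signs $s_j=(-1)^{c_j}$ satisfy $E_\mu s_j=b_j$, and $E_\mu s_js_k=b_jb_k/\theta$ for $j\ne k$. In particular $g$ and $f$ have the same means under $\mu$ as under $P_p$. Write $f=f_0+\sum_js_jv_j$. By the Cauchy--Schwarz inequality and \eqref{eq:b},
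$$
\Var_\mu f\le\Var f+\frac1\theta\Big\|\sum_jb_jv_j\Big\|^2\le\Var f+\frac1M\sum_j\|v_j\|^2\le2\Var f ,
$$
where the last step uses $\Var f=\sum_j(1-b_j^2)\|v_j\|^2$. Thus $E_\mu J\le\Psi_p(g,f)$, and \eqref{eq:rec} follows.

Under Rule 3, let $\cost_i$ be the cost of the $i$th call. Put $\Phi_0=\Psi_p(g^*,f)$ and $\Phi_i=g^{(i)}(u^{(i)})+\|f^{(i)}(u^{(i)})\|^2$. The law of total variance gives
\begin{equation}\label{eq:tower}
\Psi_{p^{(i)}}(g^{(i)},f^{(i)})=\Phi_{i-1}.
\end{equation}
We obtain
\begin{align*}
\cost+J(c)&\overset{(a)}{\le}B\log(2M)+\sum_i\cost_i+\Phi_L-\sum_i\Gamma_i(\eta(p^{(i)}))\\
&\overset{(b)}{\le}(L+1)B\log(2M)+\Phi_0+\sum_i\big[V_{M'}(\eta(p^{(i)}))-\Gamma_i(\eta(p^{(i)}))\big]\\
&\overset{(c)}{\le}(L+1)B\log(2M)+\Psi_p(g,f)+\sum_iV_{M'}(\eta_i)\\
&\overset{(d)}{\le}(L+1)B\log(2M)+\Psi_p(g,f)+0.9V_M(\eta)\\
&\overset{(e)}{\le}B\log(2M)+\Psi_p(g,f)+V_M(\eta).
\end{align*}
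The reasons for these steps are the following.\\
(a) The split takes at most $2+\ell^2+\ell\log M$ header bits, and $\Phi_L=g^*(c)+\|f(c)\|^2$;\\
(b) The induction hypothesis and \eqref{eq:tower}, summed over $i$;\\
(c) $V_{M'}\le\Gamma_i$, and $E\,\Gamma_i(\eta(p^{(i)}))=\Gamma_i(\eta_i)=V_{M'}(\eta_i)$ since $\Gamma_i$ is affine;\\
(d) Inequality \eqref{eq:contract} and the equality in \eqref{eq:V};\\
(e) The inequality in \eqref{eq:V} and the choice of $K$.
\end{proof}

A header $\sigma$ is self-delimiting. It determines the total length $k(\sigma)$ of the frozen leaves and the following affine bijection $A_\sigma$. Apply the splits to a word. List the frozen leaves in the order of the recursion, with their Reed--Muller words subtracted, and then list the open leaves. For words of length $n$, both $A_\sigma$ and its inverse take $O(n\log n)$ binary operations. Neither depends on $p$.

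\begin{theorem}\label{thm:main}
Fix $\alpha\in(1/2,1)$ and $r\ge1$. There is a deterministic algorithm that takes $O(n\log^2n)$ operations and has the following property. Given any $p\in[0,1]^n$, any $m\in\{0,1\}^n$ and any functions $F_j:\{0,1\}\to\mathbb R^r$ with $\|F_j\|\le1$, it returns a header $\sigma$ of length $O(n^\alpha)$ and a word $c$ with $P_p(c)>0$ such that
$$
\Big\|\sum_jF_j(c_j)-\sum_jE_{P_p}F_j\Big\|=O(n^\alpha),\qquad k(\sigma)\ge\sum_jh(p_j)-O(n^\alpha),
$$
and $A_\sigma(c)$ agrees with $m$ in the first $k(\sigma)$ positions.
\end{theorem}
\begin{proof}
Let $n$ be a power of two, and put $F(c)=\sum_jF_j(c_j)$. Run the procedure with
$$
g=0,\qquad f=n^{-1/4}\big(F-EF,\ \iota_p-n\eta(p)\big).
$$
The surprisal of a bit has second moment less than 3, so $\Psi_p(g,f)\le8\sqrt n$. By Lemma~\ref{lem:rec}, $\cost+\|f(c)\|^2=O(n^\alpha)$, and both terms are nonnegative. This bounds the header. It also shows that $\|F(c)-EF\|$ and $|\iota_p(c)-n\eta(p)|$ are $O(n^{1/4+\alpha/2})=O(n^\alpha)$. By the chain rule, $\iota_p(c)$ is the sum of the surprisals of the leaves. Hence $k(\sigma)\ge\iota_p(c)-\cost$. The last assertion holds by construction.

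For general $n$, cut the coordinates into blocks according to the binary expansion of $n$, and list the frozen leaves of all blocks first. The error terms are bounded by a geometric series.
\end{proof}

Taking $m=0$, we can describe $c$ by $\sigma$ and the last $n-k(\sigma)$ bits of $A_\sigma(c)$. For general $m$, the pair $(c,\sigma)$ stores $k(\sigma)$ bits of a message. Both readings are used below.

\vspace*{.1in}{\em Remark 1:} For rational inputs with $O(\log n)$ digits the algorithm also runs in polynomial time on a Turing machine. Replace entropies, surprisals, powers and tangent lines by rational approximations within $n^{-C}$, for a large constant $C$, and compute correlations directly. All other operations can then be performed exactly. The lengths of the numbers grow by a constant factor per level of the recursion, so they remain polynomial. The proofs tolerate these approximations after an increase of $B$ and $K$. Indeed, the thresholds $\delta$ and $M^{-3}$ may be perturbed by a factor $1+o(1)$, the constant $0.9$ may be replaced by $0.95$, and each call may lose an additional 1 in \eqref{eq:rec}.

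\section{Successive refinement of individual sequences}\label{sect:SR}
Let $x\in\cX^n$ be a source sequence, and let $s\in\cS^n$ be known to both the encoder and the decoder. In a hierarchical code $s$ consists of the earlier layers. Let $(X,S)$ be distributed according to the joint type of $(x,s)$, and let $T\in\cT$ be generated by a test channel $P_{T|XS}$. We call $t\in\cT^n$ \emph{typical} if the joint type of $(x,s,t)$ is within $O(n^{\alpha-1})$ of $P_{XST}$ in $L_1$ distance.

\begin{theorem}\label{thm:cover}
Fix $\alpha\in(1/2,1)$ and finite alphabets. There are deterministic algorithms, taking $O(n\log^3n)$ operations, that do the following for all $x$, $s$ and $P_{T|XS}$.

{\rm(i)} Find a typical $t$ and a self-delimiting string of at most $nI(X;T|S)+O(n^\alpha)$ bits, and recover $t$ from this string and $s$.

{\rm(ii)} Given any message of at most $nH(T|X,S)-Cn^\alpha$ bits, where $C$ is a constant, find a typical $t$ and a header of $O(n^\alpha)$ bits, and recover the message from $t$ and the header. The empty message is always allowed.
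\end{theorem}
\begin{proof}
We represent $T$ as a function of $S$ and a vector $D$ of $b=O(\log n)$ bits. In (ii), $D$ is a fixed binary label of $T$. In (i) we use Gallager's mapping \cite{Gallager}. Let $b=\lceil\log(2n|\cT|)\rceil$. For each value of $S$, partition the integers $0,\dots,2^b-1$ into intervals indexed by $\cT$, the interval of the letter $a$ having at least $(2^b-|\cT|)P_{T|S}(a|S)$ points. These partitions are transmitted in $O(\log n)$ bits. Let $D$ be uniform on the interval of $T$. Then
\begin{equation}\label{eq:gallager}
b-H(D|X,S)\le I(X;T|S)+1/n .
\end{equation}

We choose the bits of $D$ for all $n$ coordinates, one plane at a time. After $i$ planes, condition on $(x_j,s_j)$ and on the bits chosen at coordinate $j$. Let $e_j^{(i)}$ be the resulting entropy of $D$, and $\nu_j^{(i)}$ the resulting law of $(X,S,T)$. For plane $i$, let $p_j$ be the conditional probability that the next bit is 1. Apply Theorem~\ref{thm:main} with $F_j=\frac12(\nu_j^{(i)},e_j^{(i)}/b)$, regarded as a function of that bit. These data take $O(1)$ operations per coordinate, since the law of $D$ is constant on each of $O(1)$ intervals.

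Averaging over the next bit gives $E\nu_j^{(i)}=\nu_j^{(i-1)}$ and $Ee_j^{(i)}=e_j^{(i-1)}-h(p_j)$. So $\sum_j\nu_j^{(i)}$ changes by $O(n^\alpha)$ in each plane. It starts at $nP_{XST}$ and ends at $n$ times the joint type of $(x,s,t)$, which proves typicality. Also, plane $i$ has at least $\sum_j(e_j^{(i-1)}-e_j^{(i)})-O(bn^\alpha)$ frozen positions. Their total number is therefore at least $nH(D|X,S)-\tilde O(n^\alpha)$.

For (ii), fill the frozen positions with the message. For (i), fill them with zeros, transmit the headers and the other positions, and apply \eqref{eq:gallager}.
\end{proof}

Let $d$ be a distortion measure, extended to sequences by averaging over the coordinates.

\begin{corollary}\label{cor:sr}
Fix $\alpha\in(1/2,1)$, finite alphabets and the number of layers $q$. Let $x\in\cX^n$ be arbitrary, let $X$ be distributed according to its type, and let $P_{T_1\dots T_q|X}$ be any test channel. A deterministic encoder produces a string such that, for each $i\le q$, its first
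$$
nI(X;T_1,\dots,T_i)+O(n^\alpha)
$$
bits determine a sequence $t^{(i)}$ with $d(x,t^{(i)})\le E\,d(X,T_i)+O(n^{\alpha-1})$. Encoding and decoding take $O(n\log^3n)$ operations.
\end{corollary}
\begin{proof}
For $i=1,\dots,q$ apply Theorem~\ref{thm:cover}(i) with $s=(t^{(1)},\dots,t^{(i-1)})$ and the channel $P_{T_i|XT^{i-1}}$. By induction, the joint type of $(x,t^{(1)},\dots,t^{(i)})$ is within $O(n^{\alpha-1})$ of $P_{XT^i}$. This gives the distortion. By continuity of entropy, layer $i$ has at most $nI(X;T_i|T^{i-1})+\tilde O(n^\alpha)$ bits.
\end{proof}

The type of a memoryless source is within $n^{\alpha-1}$ of its law except with probability $\exp(-\Omega(n^{2\alpha-1}))$. Hence these codes attain the whole region of Rimoldi \cite{Rimoldi}. For the Hamming space we obtain a hierarchy of explicit nets.

\begin{corollary}\label{cor:nets}
Fix $\alpha\in(1/2,1)$ and $1/2>\rho_1>\dots>\rho_q>0$. There is a deterministic encoding of $\{0,1\}^n$ such that, for every word $x$ and every $i$, the first $n(1-h(\rho_i))+O(n^\alpha)$ bits determine a word within Hamming distance $\rho_in$ of $x$. Encoding and decoding take $O(n\log^3n)$ operations.
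\end{corollary}
\begin{proof}
Take a cascade $X\to T_q\to\dots\to T_1$ of binary symmetric channels with $\Pr(T_i\ne X)=\rho_i-Cn^{\alpha-1}$, where $C$ is large enough to absorb the excess distortion in Corollary~\ref{cor:sr}. For every type of $x$ we have $I(X;T_1,\dots,T_i)=I(X;T_i)\le1-h(\rho_i)+O(n^{\alpha-1})$.
\end{proof}

For $q=1$ this is a covering code whose rate is within $\epsilon$ of the sphere-covering bound at length $O(\epsilon^{-1/(1-\alpha)})$. The exponent tends to 2 as $\alpha\to1/2$.

The same length suffices for a write-once memory, in which a cell can change only from 0 to 1. The largest asymptotic total rate of $q$ writes is $\log(q+1)$ \cite{Heegard}.

\begin{corollary}
Fix $\alpha\in(1/2,1)$ and $q$. There is a deterministic $q$-write code on $n+O(n^\alpha)$ cells that stores $n\log(q+1)-O(n^\alpha)$ bits in total and succeeds for every sequence of messages. Writing and reading take $O(n\log^2n)$ operations.
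\end{corollary}
\begin{proof}
Put $a_i=1/(q+2-i)$ and $z_i=(q+1-i)/(q+1)$, so that $z_i=z_{i-1}(1-a_i)$. At write $i$ apply Theorem~\ref{thm:main} with $F_j(c)=c$, with $p_j=1$ at the cells that hold 1, and with $p_j=a_i$ at the others. Since $P_p(c)>0$, the word $c$ can be written. The header and a marker bit go into $O(n^\alpha)$ cells reserved for this write. By induction, $nz_i+O(n^\alpha)$ zeros remain after write $i$. So write $i$ can always store $nz_{i-1}h(a_i)-O(n^\alpha)$ bits. By the chain rule for entropy, $\sum_iz_{i-1}h(a_i)=\log(q+1)$.
\end{proof}

\section{Successive refinement with side information}\label{sect:WZ}
We now keep the source sequence $x$ arbitrary, and let the decoder observe it through a memoryless channel $P_{Z|X}$. The encoder knows the channel but not its output. All probabilities of error in this section refer to the channel alone.

\subsection{Lossless coding with side information}
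We first need a Slepian--Wolf code for an individual sequence. The joint law of a letter and its side information may vary arbitrarily with the position, and the decoder does not know how.

\begin{lemma}\label{lem:sw}
Fix $\alpha\in(1/2,1)$ and finite $\cT,\cZ$. Let $M\le n$ and $t\in\cT^M$, and let $Z_1,\dots,Z_M\in\cZ$ be independent. Let $I$ be an independent uniform index in $\{1,\dots,M\}$. Given $t$ and the laws of the $Z_j$, a deterministic encoder produces at most $MH(t_I|Z_I)+O(n^\alpha)$ bits. From these bits and $Z^M$ a deterministic decoder recovers $t$ with probability at least $1-n^{-2}$. Both take a number of operations polynomial in $n$.
\end{lemma}
\begin{proof}
Assume that $n$ is large. We may take $t$ binary, by encoding its bit planes in turn and adjoining the earlier planes to $Z_j$. We may take $M$ to be a power of two, by cutting into $O(\log n)$ blocks and using the concavity of conditional entropy in the joint law.

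The code is recursive. In an instance of length $M$ we allow the side information an alphabet of size $A\sqrt M\log n$. Put $\eta=H(t_I|Z_I)$ and
$$
\Lambda_M(\eta)=\min\{M,\ M\eta+K'M^\alpha\psi(\eta)\},\qquad K'=K_0\log^2n ,
$$
with $\Lambda_M(\eta)=M$ for $\eta>1$. This function is concave, vanishes at 0 and is maximal at 1, so it is nondecreasing and subadditive. We show by induction that
\begin{equation}\label{eq:sw}
\Lambda_M(\eta)+B'\sqrt M\log^2n
\end{equation}
bits suffice, for constants $A,B',K_0$ chosen in this order.

If $M<\ell$, send $t$. Otherwise cut the positions into $\ell$ equal segments, and adjoin to $Z_j$ the index of its segment. This does not increase $\eta$, so it is enough to prove \eqref{eq:sw} for the new value of $\eta$. If $\Lambda_M(\eta)=M$ or $\eta>1-1/M$, again send $t$.

If $\eta<1/M$, send the table of the best rule for guessing $t_I$ from $Z_I$. Send also the syndrome of $t$ in a shortened BCH code that corrects $e=\lceil4\log n\rceil+1$ errors, which takes $O(\log^2n)$ bits. The errors of the rule are independent, and their expected number is at most $M\eta/2<1$. So decoding fails with probability at most $1/e!\le n^{-4}$.

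In the remaining case we use a split of order $L=L(\eta)$. Let $W_i$ be the law of $(t_I,Z_I)$ when $I$ is uniform in row $i$. The side information determines the row, so the conditional entropies of the $W_i$ have average $\eta$. Apply Lemma~\ref{lem:split}(i) to the posterior probabilities of the bits under $W=W_1\times\dots\times W_L$. We obtain a matrix $G$ and entropies $\eta_i=H_W(U_i|U^{i-1},Z^L)$. Since $\Lambda_M(\eta)<M$ and $\psi(\eta)\ge M^{-\gamma}\ge M^{1/2-\alpha}$,
\begin{equation}\label{eq:slack}
\sum_i\Lambda_{M'}(\eta_i)\le M\eta+0.9K'M^\alpha\psi(\eta)\le\Lambda_M(\eta)-0.1K'\sqrt M .
\end{equation}

Round each $W_i$ to a law whose entries are positive multiples of $n^{-C}$, where $C=\lceil1/\gamma\rceil+2$. Send these laws, using $O(\sqrt M\log^2n)$ bits. Under their product, the odds of $U_i$ given $(U^{i-1},Z^L)$ lie between $n^{-CL}$ and $n^{CL}$. Partition this range into cells whose endpoints have ratio $1+1/\lceil\sqrt M\rceil$, and let $Z^{(i)}$ be the index of the cell. There are at most $A\sqrt{M'}\log n$ cells, for a constant $A$ that depends only on $C$ and $\ell$. We also take $A$ large enough for the original alphabet.

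The functions $h(y)/y$ and $h(y)/(1-y)$ are monotone, so $h$ varies by a factor at most $1+M^{-1/2}$ within a cell. Further, a change of $\epsilon$ in total variation changes the conditional entropy of a bit by $O(\epsilon\log(1/\epsilon))$, whatever the conditioning alphabet \cite{Winter}. Therefore
$$
\tilde\eta_i:=H_W(U_i|Z^{(i)})\le(1+M^{-1/2})\eta_i+n^{-1/\gamma}.
$$
By the properties of $\Lambda_{M'}$, it follows that
\begin{equation}\label{eq:quant}
\sum_i\Lambda_{M'}(\tilde\eta_i)\le\sum_i\Lambda_{M'}(\eta_i)+\sqrt M+2L .
\end{equation}

For given shifts, the $i$th new instance consists of row $i$ of the transform of $t$. Its side information is $Z^{(i)}$, computed in each column from the true earlier rows. These variables are independent across the columns. Let $\eta_i'$ be the conditional entropy of this instance. When the shifts are independent and uniform, the average law of a column is $W$. Hence $E\eta_i'\le\tilde\eta_i$ by concavity, and so
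$$
E\sum_i\Lambda_{M'}(\eta'_i)\le\sum_i\Lambda_{M'}(\tilde\eta_i).
$$
The encoder tries all of the at most $M^\ell$ choices of shifts and takes one that minimizes $\sum_i\Lambda_{M'}(\eta'_i)$. It sends the shifts and $G$, and encodes the $L$ instances. By \eqref{eq:slack}, \eqref{eq:quant} and the induction hypothesis, the length is at most
$$
\Lambda_M(\eta)-0.1K'\sqrt M+(\ell+1)B'\sqrt M\log^2n+\sqrt M+2\ell .
$$
For large $K_0$ this proves \eqref{eq:sw}.

The decoder recovers the instances in order. It can fail only if one of the $O(n)$ syndrome decodings fails with correct earlier rows. Each call takes polynomially many operations, because $\ell$ is constant and all the alphabets have polynomial size.
\end{proof}

\subsection{The Wyner--Ziv problem and its two-stage version}
Lemma~\ref{lem:sw} describes a typical $t$ at rate $H(T|Z)$. By Theorem~\ref{thm:cover}(ii), $t$ can itself carry a message of rate $H(T|X)$. We let it carry part of the description of the earlier blocks, as in bits-back coding \cite{FH}. Below, $X$ is distributed according to the type of $x$, and $T\to X\to Z$.

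\begin{theorem}\label{thm:wz}
Fix $\alpha\in(1/2,1)$, finite alphabets and $R_0>0$. Let $R\ge R_0$, let $P_{Z|X}$ and $P_{T|X}$ be channels, and let $x\in\cX^n$ be any sequence for which $I(X;T|Z)\le R$. A deterministic encoder finds a typical $t$ and a message of at most $nR+O(n^\alpha)$ bits. From the message and $Z^n$, a deterministic decoder recovers $t$ with probability at least $1-1/n$. Both take a number of operations polynomial in $n$. Consequently, for any function $\phi$, the reproduction $(\phi(t_j,Z_j))_j$ has expected distortion at most $E\,d(X,\phi(T,Z))+O(n^{\alpha-1})$.
\end{theorem}
\begin{proof}
Assume that $|\cT|\ge2$ and $n$ is large. Put
$$
a_j=E\Big[\log\frac{P_{T|X}(T|X)}{P_{T|Z}(T|Z)}\,\Big|\,X=x_j\Big].
$$
The mean of these numbers is $\bar a=I(X;T|Z)\le R$. Rotate the sequence so that it starts just after a minimum of the partial sums of $a_j-\bar a$. Then
\begin{equation}\label{eq:suffix}
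\sum_{j>N}a_j\le R(n-N)\quad\text{for all }0\le N\le n .
\end{equation}
Cut the rotated sequence into blocks. If $N_{i-1}$ is the total length of the first $i-1$ blocks, let block $i$ have length $n_i=\lceil\sqrt n+RN_{i-1}/\log|\cT|\rceil$, the last block being truncated. There are $O(\log n)$ blocks. Their lengths and the rotation are transmitted. Let $H_i$ denote entropies computed from the type of block $i$, and put $k_i=\max\{0,\lfloor n_iH_i(T|X)-Cn^\alpha\rfloor\}$.

The encoder keeps a stack of bits, initially empty. For block $i$ it removes $k_i$ bits from the top, or all bits if there are fewer. It stores them in a typical block of $t$ by Theorem~\ref{thm:cover}(ii). It then pushes the header, the number of bits removed, and the description of this block given by Lemma~\ref{lem:sw}. By typicality, the number $l_i$ of bits pushed is at most $n_iH_i(T|Z)+\tilde O(n^\alpha)$. Since entropy does not exceed cross-entropy,
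$$
l_i-k_i\le\sum_{N_{i-1}<j\le N_i}a_j+\tilde O(n^\alpha).
$$
The message is the final stack. Let $i$ be the last block before which the stack had at most $k_i$ bits. By \eqref{eq:suffix} and the choice of $n_i$, the length of the message is
$$
k_i+\sum_{i'\ge i}(l_{i'}-k_{i'})\le n_i\log|\cT|+R(n-N_{i-1})+\tilde O(n^\alpha)\le nR+\tilde O(n^\alpha).
$$
The decoder treats the blocks in reverse order. It recovers a block of $t$, reads the bits stored in it, and returns them to the stack. The probability of error is $O(n^{-2}\log n)$. Finally, the expected distortion of $(\phi(t_j,Z_j))_j$ is a linear function of the joint type of $(x,t)$, which gives the last claim.
\end{proof}

Now let $(T,W)\to X\to Y\to Z$ be a fixed Markov chain on finite alphabets. The coarse decoder observes $Z^n$, and the refinement decoder observes $(Y^n,Z^n)$. A refinement decoder that observes only $Y^n$ can generate a substitute for $Z^n$ with its own coins. The rate region of this problem is determined by the layer rates $I(X;T|Z)$ and $I(X;W|T,Y)$ \cite{SM,TD}.

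\begin{corollary}
Fix $\alpha\in(1/2,1)$ and functions $\phi_1,\phi_2$, and suppose that $I(X;T|Z)$ and $I(X;W|T,Y)$ are positive. There is a deterministic two-layer code of polynomial complexity whose layers have at most
$$
nI(X;T|Z)+O(n^\alpha)\quad\text{and}\quad nI(X;W|T,Y)+O(n^\alpha)
$$
bits. For every $x$ whose type is within $n^{\alpha-1}$ of $P_X$, its expected distortions exceed $E\,d(X,\phi_1(T,Z))$ and $E\,d(X,\phi_2(T,W,Y))$ by at most $O(n^{\alpha-1})$. Here the constants may depend on the joint law.
\end{corollary}
\begin{proof}
We may assume that $P_X$ is positive on $\cX$. Fix $\alpha'\in(1/2,\alpha)$ and apply Theorem~\ref{thm:wz} twice with exponent $\alpha'$. The first layer uses the channel $P_{T|X}$. The second uses the source sequence $(x,t)$, the side information $(t,Y^n)$ and the channel $P_{W|XT}$. With the channels fixed, both rates are Lipschitz functions of the law of $X$ near $P_X$. The deviation of the joint type of $(x,t)$ adds $\tilde O(n^{\alpha'-1})$ to the second rate.
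\end{proof}

{\em Remark 2:} The exponent in Theorem~\ref{thm:wz} cannot be taken below $1/2$. Let $T=X$ be binary, and let $P_{Z|X}$ be a binary symmetric channel with crossover probability $\rho\in(0,1/2)$. Every $x$ satisfies the hypothesis with $R=h(\rho)$. A code with exponent $\alpha<1/2$ could be made lossless by listing the $O(n^\alpha)$ positions where $t\ne x$. But for a uniform source, lossless coding with vanishing error needs $nh(\rho)+\Omega(\sqrt n)$ bits \cite{TK}.

\vspace*{.1in}
We close with the limits of these results. Without side information, nonconstructive coverings have redundancy $O(\log n)$, so we claim no optimality for the exponent in Theorem~\ref{thm:cover}. The constants are large and grow quickly as $\alpha\to1/2$. Our covering codes are unions of affine subspaces, one for each header, and need not be linear. Finally, the proof uses the freedom to adapt the transform to the input. It does not decide whether the standard polar code of \cite{KU} attains the rate-distortion bound when each information bit is simply set to its more likely value.

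\end{document}
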